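# Finite length of stochastic inertial algorithms with dry friction for nonsmooth nonconvex minimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Adly and Attouch showed that dry friction gives inertial gradient algorithms trajectories of finite length, and left open the case of functions that are neither smooth nor convex. We settle this case for Lipschitz functions, using one noisy gradient per iteration and no function values.

Let $f$ be $G$-Lipschitz and bounded below on a separable Hilbert space, and let the gradient estimates be unbiased with second moment at most $G^2$. With friction $r\le G$, the iterates almost surely have finite length and converge to a point that has a Clarke subgradient of norm at most $r$. No Kurdyka–Łojasiewicz, Sard or compactness assumption is made. If $G$ and a bound $W$ on the initial gap are known, an adaptive step gives a quantitative result. For every $\delta>0$, the expected number of iterates of the whole infinite run that are not $(\delta,3r)$-Goldstein stationary is $O(G^2W/(\delta r^3))$.

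For locally Lipschitz subanalytic functions on $\mathbb R^d$, we use a fixed cyclic friction schedule with rare random displacements. Almost every bounded run then has finite length, and its limit is a local minimizer along almost every line. An example in $\mathbb R^3$ shows that first-order methods whose queries have finite length cannot guarantee full local minimality.

Mathematics Subject Classifications: 49J52, 65K05, 90C15, 90C26, 62L20.

Key words and phrases: dry friction; inertial methods; stochastic subgradient; finite length; Goldstein stationarity; subanalytic functions.

## 1 Introduction and preliminary results

In what follows, $\mathcal H$ is a separable real Hilbert space, and $f:\mathcal H\to\mathbb R$ is $G$-Lipschitz and bounded below. Section 4 uses a local form of these assumptions. We write $\partial f$ for the Clarke subdifferential, and $f^\circ(x;u)=\max_{v\in\partial f(x)}\langle v,u\rangle$ for its support function, which is upper semicontinuous in $x$ [9]. We study discretizations of the heavy ball system with dry friction

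$$\text{(HBDF)}\qquad \ddot x+\gamma\dot x+\partial\phi(\dot x)+\partial f(x)\ni0,\qquad \phi=r\|\cdot\| .$$

For smooth $f$, this system was studied in [2]. Adly and Attouch [1] derived from it an algorithm, (IPGDF), whose iterates have finite length and converge to a point with $\|\nabla f(x_\infty)\|\le r$. They treated nonsmooth convex functions, and sums of a smooth and a convex function, through proximal mappings. See [21] for recent developments. The general nonsmooth nonconvex case is posed as an open question in [1, section 8].

For such functions, three kinds of results are available.

a) *Asymptotics.* Proximal descent methods have finite length under the Kurdyka–Łojasiewicz inequality [3]. For the stochastic subgradient method on tame functions, limit points of bounded runs are Clarke critical [13]. Finer results for the deterministic method on tame functions appear in [8, 19]. On general Lipschitz functions, subgradient sequences can fail to converge [11, 24].

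b) *Complexity.* Randomized methods find Goldstein stationary points of any Lipschitz function in dimension-free time [26, 14]. With noisy gradients and initial gap $\Delta$, Cutkosky, Mehta and Orabona [10] find one $(\delta,\varepsilon)$-stationary point in $O(G^2\Delta/(\delta\varepsilon^3))$ steps. They prove that this order is optimal when $G^2$ exceeds a constant multiple of $\varepsilon\Delta/\delta$. The radius $\delta$ is fixed in advance, and convergence of the iterates is not asserted.

c) *Nature of the limit.* The saddle avoidance theorems of [4, 12] yield local minimizers under regularity and genericity assumptions. Li [20] constructs a Lipschitz semialgebraic function on which the stochastic subgradient method is attracted to a Clarke critical point that is not even limiting critical.

Dry friction allows progress on all three questions. We consider the following algorithm, with steps $\eta_k>0$, viscous coefficients $\gamma_k\ge0$ and friction thresholds $0<r_k\le G$.

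> **(SIDF): Stochastic Inertial algorithm with Dry Friction**
>
> *Initialize:* $x_0\in\mathcal H$, $p_0=0$.
>
> $x_{k+1}=x_k+\eta_kp_k$
>
> $y_k=x_k+\tau_k\eta_kp_k+\sigma_k\xi_k$, where $\sigma_k=\eta_kr_k/4$
>
> $g_k=$ an estimate of $\nabla f(y_k)$
>
> $p_{k+1}=\dfrac1{1+\gamma_k}\operatorname{prox}_{r_k\|\cdot\|}(p_k-g_k)$

The variables $\tau_k$ and $\xi_k$ are independent of each other and of the past. The first is uniform on $[0,1]$. The second follows a fixed nondegenerate Gaussian law conditioned on the unit ball. A Lipschitz function on $\mathcal H$ is Gâteaux differentiable outside a set that is null for every nondegenerate Gaussian measure [22]. Hence $\nabla f(y_k)$ exists almost surely, and it belongs to $\partial f(y_k)$.

Let $\mathcal F_k$ and $\mathcal G_k$ be the histories just before and just after $(\tau_k,\xi_k)$ is drawn, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. We assume

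$$\mathbb E[g_k\mid\mathcal G_k]=\nabla f(y_k)+e_k,\qquad \|e_k\|\le b,\qquad \mathbb E[\|g_k\|^2\mid\mathcal G_k]\le G^2. \tag{1.1}$$

The choice $\eta_k=h^2$, $\gamma_k=h\gamma$, $r_k=r$, $g_k=\nabla f(x_{k+1})$ would give exactly (IPGDF). We only change the step sizes and the point where the gradient is taken.

Several ingredients come from earlier work. The energy argument is that of [1]. Sampling the gradient along the step is due to [26]; it was developed through online learning and momentum in [10, 27], and a small perturbation ensuring differentiability is used in [14]. Our adaptive step belongs to the family of rules in [17, 23]. Occasional uniform displacements are used in [16] to leave smooth saddles.

We measure stationarity following Goldstein [15]. The radius defined below is related to the Goldstein modulus of [18].

**Definition 1.1** *For $\delta\ge0$ and $\varepsilon>0$, set*

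$$\partial_\delta f(x)=\overline{\operatorname{conv}}\bigcup_{\|y-x\|\le\delta}\partial f(y),\qquad s_\delta(x)=\operatorname{dist}(0,\partial_\delta f(x)),$$

$$\rho_\varepsilon(x)=\inf\{\delta\ge0:\ s_\delta(x)\le\varepsilon\}.$$

*The point $x$ is $(\delta,\varepsilon)$-stationary if $s_\delta(x)\le\varepsilon$.*

**Lemma 1.1**

(i) *If $s_\delta(x)>\varepsilon$, there is a unit vector $u$ with $\sup_{\|y-x\|\le\delta}f^\circ(y;u)<-\varepsilon$, and conversely.*

(ii) *If $x_n\to x$ and $\delta_n\to0$, then $s_0(x)\le\liminf s_{\delta_n}(x_n)$.*

(iii) *The function $\rho_\varepsilon$ is $1$-Lipschitz, and $\varepsilon\rho_\varepsilon(x)\le f(x)-\inf f$.*

**Proof.** Item (i) is the separation theorem. Item (ii) follows from (i) and the upper semicontinuity of $f^\circ(\cdot\,;u)$. If $\delta<\rho_\varepsilon(x)$, then (i) gives $f(x+\delta u)\le f(x)-\varepsilon\delta$, which proves the bound in (iii). The Lipschitz property follows from $\partial_\delta f(x)\subset\partial_{\delta+\|x-x'\|}f(x')$. ■

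We use the notation

$$\Delta=f(x_0)-\inf f,\qquad \ell_k=\eta_k\|p_k\|,\qquad E_k=f(x_k)+\tfrac12\eta_k\|p_k\|^2 .$$

The proximal mapping in (SIDF) is a soft threshold, so

$$(1+\gamma_k)p_{k+1}=p_k-g_k-z_k\quad\text{with}\quad\|z_k\|\le r_k. \tag{1.2}$$

The next lemma replaces the gradient descent lemma.

**Lemma 1.2** *Suppose that $\eta_k,\gamma_k,r_k$ are $\mathcal F_k$-measurable. Then, almost surely,*

$$f(x_k+\eta_kp_k)+\eta_k\Big[\big(\tfrac12+\gamma_k\big)\|p_{k+1}\|^2+r_k\|p_{k+1}\|\Big]\le E_k+b\ell_k+R_k, \tag{1.3}$$

*where*

$$R_k=\eta_k\langle\mathbb E_kg_k-g_k,p_k\rangle+\tfrac12\eta_k(\|g_k\|^2+G^2),\qquad \mathbb E_kR_k\le G^2\eta_k .$$

**Proof.** Put $d=\eta_kp_k$. By Fubini's theorem, for almost every $\xi$ the Lipschitz function $t\mapsto f(x_k+td+\sigma_k\xi)$ has derivative $\langle\nabla f(x_k+td+\sigma_k\xi),d\rangle$ at almost every $t$. Integration in $t$ gives

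$$\mathbb E_k\langle\nabla f(y_k),d\rangle=\mathbb E_k\big[f(x_k+d+\sigma_k\xi_k)-f(x_k+\sigma_k\xi_k)\big]\ge f(x_k+d)-f(x_k)-2G\sigma_k .$$

Since $2G\sigma_k\le\frac12\eta_kG^2$, it follows that

$$f(x_k+d)\le f(x_k)+\eta_k\langle\mathbb E_kg_k,p_k\rangle+b\ell_k+\tfrac12\eta_kG^2. \tag{1.4}$$

Either $p_{k+1}=0$, or $\|p_k-g_k\|=(1+\gamma_k)\|p_{k+1}\|+r_k$. In both cases,

$$\big(\tfrac12+\gamma_k\big)\|p_{k+1}\|^2+r_k\|p_{k+1}\|\le\tfrac12\|p_k\|^2-\langle g_k,p_k\rangle+\tfrac12\|g_k\|^2 .$$

Multiply by $\eta_k$ and add (1.4). ■

Section 2 proves convergence for every Lipschitz function bounded below. Section 3 bounds the total number of nonstationary iterates. Section 4 obtains exact stationarity for subanalytic functions, using a Łojasiewicz inequality proved in the appendix. Section 5 lists remaining questions.

## 2 Inertial algorithm with dry friction for Lipschitz functions

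Fix $h_0>0$, $\bar\gamma\ge0$ and $\alpha\in\,]\frac12,1[$. In this section the parameters are deterministic, with

$$\eta_k=h_k^2,\qquad h_k=h_0(k+1)^{-\alpha},\qquad 0\le\gamma_k\le\bar\gamma h_k. \tag{2.1}$$

This covers constant, vanishing and zero viscous damping. We call $I_n=\{k:2^n\le k<2^{n+1}\}$ the $n$-th *epoch*. We also fix

$$0<\kappa<\min\{1-\alpha,\ \alpha-\tfrac12\},\qquad \delta_n=2^{-\kappa n}.$$

### 2.1 Almost stationary iterates

**Lemma 2.1** *Assume (1.1) and (2.1), and suppose that $\sum_{k\in I_n}\ell_k=O(n)$ almost surely. Then, almost surely, for all large $n$ there is $k_n\in I_n$ such that*

$$s_{\delta_n}(x_{k_n})\le\max_{k\in I_n}(r_k+\|e_k\|)+\delta_n,\qquad h_{k_n}\|p_{k_n}\|\le2h_0\delta_n .$$

*This remains true if the iterate is displaced at the first index of some epochs.*

**Proof.** Set $N=2^n$ and $T=\lceil N^\alpha\rceil$. For large $n$ and $N\le j<3N/2$, we have $j+T\in I_n$. The vectors $\nu_k=g_k-\mathbb E[g_k\mid\mathcal G_k]$ are martingale differences with $\mathbb E\|\nu_k\|^2\le G^2$. With all sums taken over $j\le k<j+T$, define

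$$Q_j=\frac1T\Big(\|p_j\|+\|p_{j+T}\|+\sum\gamma_k\|p_{k+1}\|\Big)+\frac1T\Big\|\sum\nu_k\Big\|+\sum(\ell_k+\sigma_k).$$

We average the three terms over $j$.

Since $\sum_{k\in I_n}\|p_k\|=O(nN^{2\alpha})$ and $\gamma_k=O(N^{-\alpha})$, the first average is $O(nN^{\alpha-1})$. The third is $O(nN^{\alpha-1}+N^{-\alpha})$. The second average, $Z_n$, satisfies $\mathbb EZ_n\le GN^{-\alpha/2}$. As $\kappa<\alpha/2$, the series $\sum_nZ_n/\delta_n$ converges almost surely.

All three averages are therefore $o(\delta_n)$. For large $n$, choose $k_n=j$ with $Q_j\le\delta_n$. The points $y_j,\dots,y_{j+T-1}$ lie within $\delta_n$ of $x_j$. By (1.2),

$$\nabla f(y_k)=p_k-p_{k+1}-\gamma_kp_{k+1}-z_k-e_k-\nu_k .$$

Averaging this identity over $j\le k<j+T$ gives the first inequality. The second follows from $\|p_j\|\le T\delta_n$. The argument uses no displacement outside the interior of the epoch, which proves the last assertion. ■

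### 2.2 Convergence: finite length of the iterates

**Theorem 2.1** *Let $f$ be $G$-Lipschitz and bounded below. Assume (1.1) and (2.1), with $r_k\equiv r$ and $0\le b<r\le G$. Then the sequence generated by (SIDF) has the following properties.*

(i) *Its length satisfies*

$$\mathbb E\sum_{k\ge0}\|x_{k+1}-x_k\|\le\frac{\Delta+G^2\sum_kh_k^2}{r-b}<+\infty .$$

*In particular, $x_k$ almost surely converges strongly to a point $x_\infty$.*

(ii) *Almost surely, $\operatorname{dist}(0,\partial f(x_\infty))\le r+\limsup\|e_k\|$. Thus, if $e_k\to0$,*

$$0\in\partial\phi(0)+\partial f(x_\infty).$$

(iii) *On the event $\limsup\|g_k\|<r$, the sequence is constant after finitely many steps.*

**Proof.** (i) The sequence $(\eta_k)$ is nonincreasing, so Lemma 1.2 gives

$$\mathbb E[E_{k+1}+r\ell_{k+1}]\le\mathbb E[E_k+b\ell_k]+G^2h_k^2 .$$

Sum over $k$, using $\ell_0=0$, $E_0=f(x_0)$ and $E_k\ge\inf f$.

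(ii) By (i), Lemma 2.1 applies and $x_{k_n}\to x_\infty$. Lemma 1.1(ii) gives the conclusion.

(iii) We have $\|p_{k+1}\|\le(\|p_k\|+\|g_k\|-r)_+$. On the stated event, $p_k$ therefore vanishes for all large $k$. ■

**Remark 2.1** For the subgradient method on $f=|\cdot|$, the length equals the sum of the steps unless an iterate hits $0$, and this sum is usually required to diverge. In (SIDF), a persistent force builds up momentum, whereas an oscillating force adds only $O(h_k^2)$ to the expected energy. Dry friction turns this summable energy supply into a bound on the length.

## 3 Convergence rate: finitely many nonstationary iterates

When $f=|\cdot|$ and $r<1$, stopping at an $r$-critical point would mean hitting $0$ exactly. A suitable form of finite convergence for nonsmooth functions is instead that, for each $\delta>0$, only finitely many iterates fail to be stationary at radius $\delta$. We bound their number by letting the momentum control the step.

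> **(SIDF-adapt)**
>
> *Choose* $0<r\le G$ and $W>0$. Set $\gamma=\dfrac{r^2}{16G^2}$, $\ P=\dfrac r\gamma$, $\ \eta_0=\dfrac{\gamma W}{2G^2}$.
>
> Run (SIDF) with $r_k=r$, $\gamma_k=\gamma$ and
>
> $\eta_{k+1}=(1+\gamma)\eta_k$ if $\|p_k\|\ge P$, and $\eta_{k+1}=\eta_k/(1+\gamma)$ otherwise.

We call the index $k$ *fast* in the first case and *slow* in the second. The number $W$ is a guess for $\Delta$. The algorithm uses neither a radius $\delta$ nor a horizon.

**Theorem 3.1** *Let $f$ be $G$-Lipschitz and bounded below, and assume (1.1) with $b=0$. Set $D=\Delta+W$. There is an absolute constant $C$ such that (SIDF-adapt) has the following properties.*

(i) $\displaystyle\mathbb E\sum_{k\ge0}\|x_{k+1}-x_k\|\le\frac{4D}{3r}$.

(ii) *The stationarity radii are summable:*

$$\mathbb E\sum_{k\ge0}\rho_{3r}(x_k)\le C\frac{G^2}{r^3}\Big(D+\Delta\log_+\frac\Delta W\Big).$$

*Almost surely, the limit satisfies $\operatorname{dist}(0,\partial f(x_\infty))\le3r$.*

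(iii) *For every $\delta>0$,*

$$\mathbb E\,\#\{k\ge0:\ s_\delta(x_k)>3r\}\le C\frac{G^2}{r^2}\Big(\frac D{\delta r}+\log_+\frac\Delta W\Big).$$

**Proof.** All finite sums below are integrable, since $\eta_k\le(1+\gamma)^k\eta_0$ and $p_k$ is square integrable.

*Step 1: length.* We have $\gamma\le1/16$ and $\eta_k\ge\eta_{k+1}/(1+\gamma)$. Summing (1.3) therefore gives

$$\mathbb E\sum_{k\le n}\Big(\frac\gamma3\eta_k\|p_k\|^2+\frac{16}{17}r\ell_k\Big)\le\Delta+G^2\,\mathbb E\sum_{k<n}\eta_k .$$

By the step rule, with sums over $k<n$,

$$0\le\eta_n=\eta_0+\gamma\sum_{\rm fast}\eta_k-\frac\gamma{1+\gamma}\sum_{\rm slow}\eta_k .$$

At a fast index, $\eta_k\le\ell_k/P$. Hence

$$G^2\sum_{k<n}\eta_k\le G^2\Big(\frac{2\eta_0}\gamma+3\sum_{\rm fast}\eta_k\Big)\le W+\frac{3r}{16}\sum_{k<n}\ell_k .$$

Since $\frac{16}{17}-\frac3{16}>\frac34$, we obtain (i). We also obtain

$$\gamma\,\mathbb E\sum\eta_k\|p_k\|^2\le3D,\qquad G^2\,\mathbb E\sum\eta_k\le2D,\qquad\mathbb E\sum(\ell_k+\sigma_k)\le\frac{2D}r. \tag{3.1}$$

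*Step 2: slow indices are rare away from stationarity.* Fix $\delta\in\,]0,+\infty]$ and put $\rho_k=\min\{\delta,\rho_{3r}(x_k)\}$. Then $|\rho_{k+1}-\rho_k|\le\ell_k$. Let $S_k$ equal $1$ if $k$ is slow and $0$ otherwise.

Consider a block $t\le k<t+T$ with $T=\lceil17/\gamma\rceil$, and let $L$ be the sum of $\ell_k+\sigma_k$ over the block. If $\rho_t>0$, Lemma 1.1 provides a unit vector $u$ such that

$$f^\circ(y;u)\le-3r\qquad\text{whenever }\|y-x_t\|<\rho_t/2 .$$

We take the first such vector in a fixed dense sequence of the sphere, so that $u$ is $\mathcal F_t$-measurable.

Call an index $k$ of the block *inner* if $\sum_{i=t}^k(\ell_i+\sigma_i)<\rho_t/2$. This event belongs to $\mathcal F_k$, and the inner indices form an initial segment of the block. Set $a_k=\langle p_k,u\rangle/P$. At an inner index, $\langle\mathbb E_kg_k,u\rangle\le-3r$, and (1.2) yields

$$(1+\gamma)a_{k+1}\ge a_k+2\gamma+\zeta_k,\qquad \zeta_k=\langle\mathbb E_kg_k-g_k,u\rangle/P .$$

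Here $\mathbb E_k\zeta_k=0$ and $\mathbb E_k\zeta_k^2\le G^2/P^2=\gamma/16$.

Let $\Psi$ be a primitive of $a\mapsto\min\{1,(2-|a|)_+\}$. It is nondecreasing, its oscillation is $3$, and $\Psi'$ is $1$-Lipschitz. We claim that, at inner indices,

$$\mathbb E_k\Psi(a_{k+1})-\Psi(a_k)\ge\frac\gamma{1+\gamma}\Big(S_k-\frac1{16}\Big). \tag{3.2}$$

If $a_k\le-2$, then $S_k=0$ and $\Psi(a_k)=\min\Psi$, so the claim holds. Otherwise put $\bar a=\min\{a_k,2\}$. A slow index has $|a_k|<1$, so

$$\Psi(\bar a)=\Psi(a_k),\qquad 2-\bar a\ge S_k,\qquad \Psi'(\bar a)S_k=S_k .$$

Consequently $a_{k+1}\ge\bar a+Z$, where $Z=(\gamma S_k+\zeta_k)/(1+\gamma)$, and

$$\Psi(a_{k+1})\ge\Psi(a_k)+\Psi'(\bar a)Z-\tfrac12Z^2 .$$

Since $\frac12\mathbb E_kZ^2\le\gamma/(16(1+\gamma))$, this proves (3.2).

Sum (3.2) over the inner indices. Given $\mathcal F_t$, the expected number of slow inner indices is at most

$$\frac T{16}+\frac{3(1+\gamma)}\gamma\le\frac T4 .$$

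If some index of the block is not inner, then $\rho_t\le2L$. Hence $\mathbb E\sum_k\rho_t(S_k-\frac14)\le2T\,\mathbb EL$, with the sum taken over the block. Replacing $\rho_t$ by $\rho_k$ costs at most $T\,\mathbb EL$. By (3.1), for every multiple $n$ of $T$,

$$\mathbb E\sum_{k<n}\rho_k\Big(S_k-\frac14\Big)\le\frac{6TD}r. \tag{3.3}$$

*Step 3: comparing the step with the radius.* Set

$$\theta=\log(1+\gamma)\in[\gamma/2,\gamma],\qquad w_k=\frac{r\eta_k}{\gamma^2},\qquad V(\rho,w)=\int_0^\rho\log_+\frac tw\,dt .$$

The derivative of $V$ with respect to $\log w$ is $-(\rho-w)_+$, and $\log w_{k+1}-\log w_k=\theta(1-2S_k)$. Thus

$$V(\rho_k,w_{k+1})-V(\rho_k,w_k)\le\theta(2S_k-1)\rho_k+2\theta w_k .$$

Using $\log_+t\le\sqrt t$, we also have

$$V(\rho_{k+1},w_{k+1})-V(\rho_k,w_{k+1})\le\ell_k\sqrt{\frac{\rho_k+\ell_k}{w_{k+1}}}\le\frac\theta4(\rho_k+\ell_k)+\frac{\ell_k^2}{\theta w_{k+1}} .$$

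With $V_k=V(\rho_k,w_k)\ge0$, these two inequalities give

$$\frac\theta4\rho_k\le V_k-V_{k+1}+2\theta\rho_k\Big(S_k-\frac14\Big)+\frac{32G^2}r\eta_k+\ell_k+\frac{4\gamma}r\eta_k\|p_k\|^2 .$$

Sum over $k<n$, and use (3.1), (3.3) and $\theta T\le18$. Letting $n\to\infty$, we find

$$\frac\theta4\,\mathbb E\sum_{k\ge0}\rho_k\le V_0+\frac{300D}r .$$

Finally, $w_0=8W/r$ and $\rho_0\le\min\{\delta,\Delta/(3r)\}$. Therefore

$$\mathbb E\sum_{k\ge0}\min\{\delta,\rho_{3r}(x_k)\}\le\frac{128G^2}{r^2}\Big(\frac{300D}r+\min\Big\{\delta,\frac\Delta{3r}\Big\}\log_+\frac\Delta W\Big).$$

The choice $\delta=+\infty$ gives the bound in (ii). In particular $\rho_{3r}(x_k)\to0$ almost surely, and Lemma 1.1(ii) gives the assertion on $x_\infty$. For finite $\delta$, each index with $s_\delta(x_k)>3r$ contributes $\delta$ to the sum, which proves (iii). ■

**Remark 3.1** For $W=\Delta$, the bound in (iii) is $CG^2\Delta/(\delta r^3)$. This is the order obtained in [10] for producing one stationary point at one prescribed radius. Here it bounds all the nonstationary iterates of a single convergent sequence, at every radius. Underestimating $\Delta$ costs only an additive logarithmic term. The theorem does not bound the index of the last nonstationary iterate.

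**Remark 3.2** If $\nabla f$ is $L$-Lipschitz, then $\|\nabla f(x)\|\le s_\delta(x)+L\delta$. Taking $\delta=r/L$ and $W\ge\Delta$, the expected number of iterates with $\|\nabla f(x_k)\|>4r$ is $O(LWG^2/r^4)$. The algorithm does not use $L$.

## 4 Variable friction and exact stationarity

For general Lipschitz functions, Clarke criticality can carry little information [7]. For subanalytic functions we now remove the tolerance $r$ and obtain a much stronger property of the limit. This class contains the semialgebraic functions and the finite compositions of analytic maps with maxima and absolute values, hence the usual finite-sample losses of ReLU networks.

### 4.1 A cyclic schedule

Let $\mathcal H=\mathbb R^d$, and set

$$n_j=2^{j!},\qquad t_j=2^{n_j}\quad(j\ge1),\qquad\epsilon_j=n_{j-1}^{-2}\quad(j\ge2).$$

The $j$-th *cycle* consists of the epochs $I_n$ with $n_j\le n<n_{j+1}$. It starts at the index $t_j$.

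> **(SIDF-cyc)**
>
> Run (SIDF) with the parameters (2.1).
>
> In the $m$-th epoch of each cycle, take $r_k=1/m$. Before the first cycle, take $r_k=1$.
>
> For $j\ge2$, once iteration $t_j-1$ is complete, replace the computed point $x_{t_j}^-$ by $x_{t_j}=x_{t_j}^-+\chi_j\epsilon_jU_j$.

Here $\chi_j$ is a fair coin with values in $\{0,1\}$, and $U_j$ is uniform in the unit ball. They are independent of each other and of the past. The schedule does not depend on $f$, and displacements are never tested or rejected.

**Theorem 4.1** *Let $f:\mathbb R^d\to\mathbb R$ be locally Lipschitz and subanalytic. Suppose that*

$$\mathbb E[g_k\mid\mathcal G_k]=\nabla f(y_k),\qquad\mathbb E[\|g_k\|^2\mid\mathcal G_k]\le\Gamma(y_k),$$

*where $\Gamma$ is locally bounded. Almost surely on the event that the sequence generated by (SIDF-cyc) is bounded, the following hold.*

(i) *$\sum_k\|x_{k+1}-x_k\|<+\infty$, so $x_k$ converges to a point $x_\infty$.*

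(ii) *For almost every $u\in\mathbb R^d$, the function $t\mapsto f(x_\infty+tu)$ has a local minimum at $0$.*

(iii) *The directional derivatives satisfy $f'(x_\infty;u)\ge0$ for every $u$. If $f$ is $C^2$ near $x_\infty$, then $\nabla^2f(x_\infty)$ is also positive semidefinite.*

**Proof.** Fix an integer $A$ and consider the event $\sup_k\|x_k\|\le A$. On this event, all queries lie in the interior of the closed ball $B$ of radius $A+2+h_0^2$. Replace $f$ by $f\circ\operatorname{proj}_B$. From the first query outside that interior onwards, use exact gradients of this new function. The run is unchanged on the event considered, and the standing assumptions now hold with $b=0$ and some $G\ge1$.

Below, $C$ denotes finite constants that may depend on the run. We use Lévy's conditional Borel–Cantelli lemma [25]: adapted events occur infinitely often exactly when their successive conditional probabilities have infinite sum, up to a null set.

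*Step 1: a pathwise energy estimate.* Put $J_j=f(x_{t_j})-f(x_{t_j}^-)$, so that $|J_j|\le G\chi_j\epsilon_j$. Both $(\eta_k)$ and $(\epsilon_j)$ are summable. By Lemma 1.2 and supermartingale convergence, almost surely

$$E_k\to c\in\mathbb R,\qquad\sum_kr_k\ell_{k+1}<+\infty. \tag{4.1}$$

In particular, $\eta_k\|p_k\|^2$ is bounded.

The series $\sum k^\kappa R_k$ converges almost surely. Indeed, its martingale part has conditional variances at most $G^2k^{2\kappa}\eta_k^2\|p_k\|^2$, which are summable because $2\kappa<2\alpha-1$. Its remaining part is nonnegative and has finite expected sum.

By Abel summation, $\sup_{l\ge k}|\sum_{i=k}^lR_i|\le Ck^{-\kappa}$. Hence, for $2^n\le k\le l$,

$$E_l+\sum_{i=k}^{l-1}r_i\ell_{i+1}\le E_k+\sum_{j:\,k<t_j\le l}J_j+C\delta_n. \tag{4.2}$$

*Step 2: the energy in each epoch.* Up to epoch $n$, the friction is at least $1/n$. By (4.1), Lemma 2.1 applies. It shows that $f(x_{k_n})\to c$ and that

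$$s_{\delta_n}(x_{k_n})\le1/m+\delta_n ,$$

where $m\le n$ is the rank of $I_n$ in its cycle. Since $\delta_n$ decreases exponentially, Lemma A.1 gives $\mu\in\,]0,1]$ such that, for large $n$,

$$E_{k_n}\le c+Cm^{-1-\mu}. \tag{4.3}$$

For $n=n_j-1$ we have $m\ge n_j/2$. Combining (4.2) and (4.3), we get, for large $j$,

$$E_l\le c+\frac C{n_j}+\sum_{i:\,t_j\le t_i\le l}J_i\qquad(l\ge t_j). \tag{4.4}$$

*Step 3: the length of a cycle.* Define

$$\Lambda_j=\sum_{k=t_j}^{t_{j+1}-1}\ell_{k+1},\qquad\beta_j=\chi_j\epsilon_j+\frac1{n_j}.$$

First take a large $j$ with $\chi_{j+1}=0$. Put $M=n_{j+1}-n_j$. For $1\le m\le M+1$, let $F_m$ be the value of $E_k-c$ at $k=2^{n_j+m-1}$. By (4.2), (4.3) and (4.4),

$$F_m\le C\min\{\beta_j,m^{-1-\mu}\}\qquad(1\le m\le M).$$

Taking $k=t_{j+1}$ and $l\to\infty$ in (4.2) gives

$$-F_{M+1}\le G\sum_{i\ge j+2}\epsilon_i+C\delta_{n_{j+1}}\le Cn_{j+1}^{-2}.$$

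Now apply (4.2) to the $m$-th epoch of the cycle, multiply by $m$, and sum. Since $J_{j+1}=0$,

$$\Lambda_j\le\sum_{m=1}^Mm(F_m-F_{m+1})+C\delta_{n_j}=\sum_{m=1}^MF_m-MF_{M+1}+C\delta_{n_j}\le C\beta_j^{\mu/(1+\mu)} .$$

So there is a rational $\vartheta\in\,]0,1[$ such that $\Lambda_j\le\beta_j^\vartheta$ for all large $j$ with $\chi_{j+1}=0$.

We next remove the condition on the coin. For each fixed rational $\vartheta$, the event $\{\Lambda_j>\beta_j^\vartheta\}$ is determined before $\chi_{j+1}$ is drawn. By Lévy's lemma, if it occurs infinitely often, then it almost surely occurs infinitely often together with $\chi_{j+1}=0$. There are countably many $\vartheta$, so we conclude that

$$\Lambda_j\le\beta_j^\vartheta\qquad\text{for all large }j .$$

The sequences $(\beta_j^\vartheta)$ and $(\epsilon_j)$ are summable, which proves (i). Moreover $f(x_\infty)=c$. Since $\ell_{t_j}\le Ch_{t_j}$, summing the tail also gives

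$$\|x_{t_j}^--x_\infty\|\le Cn_j^{-\vartheta}\qquad\text{for all large $j$ with }\chi_j=0. \tag{4.5}$$

*Step 4: the limit.* Put $\omega_j=\epsilon_j^{\sqrt j}=n_j^{-2/\sqrt j}$. For every $q>0$,

$$n_j^{-q}=o(\omega_j),\qquad\omega_j=o(\epsilon_j^q). \tag{4.6}$$

Letting $l\to\infty$ in (4.4) gives $J_j\ge-C/n_j$. Thus $J_j\le-\omega_j$ happens only finitely often. Let $\lambda$ be normalized Lebesgue measure on the unit ball. By Lévy's lemma, almost surely,

$$\pi_j:=\lambda\{u:\ f(x_{t_j}^-+\epsilon_ju)-f(x_{t_j}^-)\le-\omega_j\}\longrightarrow0. \tag{4.7}$$

Let $\Sigma$ be the set of $u$ in the unit ball such that $f(x_\infty+tu)<c$ for all small $t>0$. A continuous subanalytic function of $t\ge0$ that vanishes at $0$ is, near $0$, either identically zero or equivalent to $at^q$ with $a\ne0$ and $q>0$ [5]. There are therefore two cases for $u$ in the unit ball:

- if $u\notin\Sigma$, then $f(x_\infty+tu)\ge c$ for small $t>0$;
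- if $u\in\Sigma$, then $f(x_\infty+tu)\le c-t^{q(u)}$ for some $q(u)>0$ and small $t>0$.

Almost surely, $\chi_j=0$ for infinitely many $j$. Along these indices, (4.5) and (4.6) show that each $u\in\Sigma$ eventually satisfies

$$f(x_{t_j}^-+\epsilon_ju)-f(x_{t_j}^-)\le-\epsilon_j^{q(u)}+Cn_j^{-\vartheta}\le-\omega_j .$$

Fatou's lemma and (4.7) give $\lambda(\Sigma)=0$. For almost every $u$, neither $u$ nor $-u$ belongs to $\Sigma$, which proves (ii).

The same one-variable expansion shows that $f'(x_\infty;u)$ exists, and this derivative is Lipschitz in $u$. By (ii), it is nonnegative on a dense set, hence everywhere. In the $C^2$ case, the same density argument applies to $\langle\nabla^2f(x_\infty)u,u\rangle$. This proves (iii). ■

**Remark 4.1** If $f$ is globally Lipschitz and coercive and $\Gamma$ is bounded, then (4.1) holds without localization, and almost every run is bounded. This covers the function of [20], under any noise with bounded second moment. Item (iii) says that $0$ is a Fréchet subgradient at the limit, so the attraction found there does not occur for (SIDF-cyc).

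### 4.2 An example

Conclusion (ii) cannot be strengthened to local minimality. In $\mathbb R^3$, for a unit vector $u$ and $\varepsilon>0$, set

$$f_0(x)=\|x\|^4,\qquad f_{u,\varepsilon}(x)=\|x\|^4-\big(\varepsilon|\langle x,u\rangle|^3-\operatorname{dist}(x,\mathbb Ru)\big)_+ .$$

These functions are coercive, locally Lipschitz and semialgebraic. The origin is the only local minimizer of $f_0$. It is not a local minimizer of $f_{u,\varepsilon}$, since $f_{u,\varepsilon}(tu)=t^4-\varepsilon|t|^3$.

**Proposition 4.1** *Consider an algorithm, possibly randomized, that sees only exact values and gradients at its query points. Suppose that on $f_0$, with positive probability, the queries have finite length and converge to $0$. Then the same holds on some $f_{u,\varepsilon}$.*

**Proof.** The two functions have the same value and gradient at $0$, and at every $x$ with $\operatorname{dist}(x,\mathbb Ru)>\varepsilon\|x\|^3$. Call any other point *revealing*.

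Fix a query sequence of length $\Lambda<+\infty$ that converges to $0$, and draw $u$ uniformly on the sphere. All queries have norm at most $\Lambda$, and we may assume $\Lambda>0$. For $t=2^{-i}\Lambda$, the queries with $t/2<\|x\|\le t$ are covered by at most $1+\Lambda/(\varepsilon t^3)$ balls of radius $\varepsilon t^3$ centered at such queries.

If one of these queries is revealing, the center of its ball makes with $\mathbb Ru$ an angle whose sine is at most $4\varepsilon t^2$. For a given center, this has probability at most $16\varepsilon^2t^4$. The probability that some query is revealing is thus at most

$$16\sum_{t=2^{-i}\Lambda,\ i\ge0}(\varepsilon^2t^4+\varepsilon\Lambda t),$$

which tends to $0$ with $\varepsilon$.

By dominated convergence and Fubini's theorem, there is a pair $(u,\varepsilon)$ such that, with positive probability, the run on $f_0$ has finite length, converges to $0$ and contains no revealing query. On that event, the run on $f_{u,\varepsilon}$ with the same random choices is identical. ■

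In Theorem 4.1 the queries do have finite length, because $\|y_k-x_k\|\le\ell_k+\sigma_k$.

## 5 Conclusion, perspective

With decreasing steps and gradients sampled along the step, the finite length theorem of [1] holds for every Lipschitz function bounded below on a separable Hilbert space, under persistent noise. An adaptive step bounds the total number of nonstationary iterates at every radius. For subanalytic functions, cyclic friction and rare displacements make almost every bounded run converge to a point with nonnegative directional derivatives.

The schedule of section 4 is very slow, and Theorem 4.1 is a qualitative result. It would be useful to reach the same conclusion with a faster schedule. Two other questions are not treated here: functions with infinite values, and whether a constant friction $r$ can ensure $f'(x_\infty;u)\ge-r\|u\|$ for all $u$ when $f$ is subanalytic.

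## A Auxiliary results

### A.1 A Łojasiewicz inequality for Goldstein subgradients

**Lemma A.1** *Let $f:\mathbb R^d\to\mathbb R$ be locally Lipschitz and subanalytic, let $K$ be a closed ball, and let $c\in\mathbb R$. There are $\mu\in\,]0,1]$ and $\nu,\varepsilon_0,C>0$ such that*

$$|f(x)-c|\le C\big(s_\delta(x)^{1+\mu}+\delta^\nu\big)$$

*whenever $x\in K$, $|f(x)-c|\le\varepsilon_0$ and $0\le\delta\le1$.*

**Proof.** The Łojasiewicz inequality for Clarke subgradients [6] gives $\varepsilon_0,C_0,\mu>0$ such that

$$|f(x)-c|\le C_0\|v\|^{1+\mu}$$

for $x\in K$, $|f(x)-c|\le\varepsilon_0$ and $v\in\partial f(x)$. Subgradients are bounded on $K$, so we may take $\mu$ rational and at most $1$.

The graph of $\partial f$ over a ball is compact and subanalytic. By Carathéodory's theorem, the same is true of

$$Z=\{(x,\delta,v):\ x\in K,\ |f(x)-c|\le\varepsilon_0,\ 0\le\delta\le1,\ v\in\partial_\delta f(x)\}.$$

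On $Z$, the continuous subanalytic function $\psi=(|f(x)-c|-C_0\|v\|^{1+\mu})_+$ vanishes wherever $\delta$ vanishes.

The classical Łojasiewicz inequality [5] concerns two continuous subanalytic functions $\psi_1,\psi_2$ on a compact subanalytic set. If $\psi_2^{-1}(0)\subset\psi_1^{-1}(0)$, then $|\psi_1|\le C|\psi_2|^\nu$ for some $C,\nu>0$. Hence $\psi\le C\delta^\nu$ on $Z$. Taking $v$ of minimal norm in $\partial_\delta f(x)$ completes the proof. ■
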